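\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Monotone mean-variance control with unhedgeable interest rate risk:\\ growth of the value and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the monotone mean-variance problem for a scalar linear system whose unconstrained control does not span the Brownian noise. The main example is an incomplete market with a random interest rate. For a Gaussian interest rate and otherwise deterministic coefficients, an explicit variational formula bounds the value at zero initial wealth from both sides at every horizon $T$. Suppose further that the model is time-homogeneous with short memory, with Sharpe ratio $\lambda$ relative to the long bond and unhedgeable long-bond volatility $\eps>0$. Then one plus the maximal squared monotone Sharpe ratio has exact order $1$, $\sqrt T$ or $T^{6\lambda\eps/(\lambda+\eps)^2}e^{(\lambda-\eps)^2T}$, according as $\lambda<\eps$, $\lambda=\eps$ or $\lambda>\eps$. In all three cases the classical mean-variance value stays bounded above as $T\to\infty$, uniformly in the initial wealth. For bounded random coefficients we find the exponential growth rate at every nonnegative initial wealth, provided a family of ergodic backward stochastic differential equations (BSDEs) has bounded solutions and a differentiable ergodic constant. We apply the results to Vasicek, Ho--Lee and periodic factor markets.
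\end{abstract}
\textbf{MSC-classification}: 91G10, 93E20, 60H30, 60F10, 91G30.

\section{Introduction}

Monotone mean-variance (MMV) preferences were introduced by Maccheroni et al.\ \cite{MMRT} as the minimal monotone modification of mean-variance (MV) preferences. In continuous time the two criteria often give the same answer. Trybu{\l}a and Zawisza \cite{TZ19} found this in a factor model and Strub and Li \cite{SL} proved it for continuous prices. Hu, Shi and Xu \cite{HSX} and Du and Strub \cite{DS} allowed trading constraints. With jumps the criteria can differ; see \v Cern\'y \cite{C20}, Li, Liang and Pang \cite{LLP}, and the solution for independent returns by \v Cern\'y, Ruf and Schweizer \cite{CRS}. In these works a sure terminal payment can be bought.

A random interest rate may destroy this property, and \cite{HSX} asks how the MMV problem can then be solved, even without constraints. Trybu{\l}a and Zawisza \cite{TZ14} treated a short rate and a stock driven by the same Brownian motion. They noted that they could not solve the equation obtained by adding a second Brownian motion. Chen, Hua and Luo \cite{CHL} treated complete non-Markovian markets with an unbounded interest rate. They showed that both problems have the value $xh_0+(Y_0-1)/(2\theta)$, where $h$ and $Y$ solve two BSDEs and $1/h$ is the price of the zero-coupon bond. If the bond cannot be replicated, the MV problem is still linear-quadratic \cite{Lim,CCK}, but the MMV problem is not.

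In this paper we take the control system of \cite{CHL} with fewer controls than Brownian motions and determine the size of its MMV value $V_T(x)$. The quantity $\Y_T=1+2\theta V_T(0)$ takes the place of $Y_0$. It is one plus the square of the maximal monotone Sharpe ratio. We prove four results.

First, let the interest rate be Gaussian and the other coefficients deterministic. Let $\lambda_t$ be the Sharpe ratio relative to the bond maturing at $T$, and $\eps_t$ the unhedgeable volatility of that bond. Theorem \ref{th:finite} shows that, at every horizon,
\[
0\leqslant\log\Y_T-\sup_{p\geqslant0\text{ nondecreasing}}\int_0^T\Big(\frac{\lambda_t^2p_t}{1+p_t}-\eps_t^2p_t\Big)dt\leqslant6\Big(\int_0^T(\lambda_t^2+\eps_t^2)dt\Big)^{1/3}+\log4 .
\]
Second, let the model also be time-homogeneous with short memory, as the Vasicek model is. Let $\lambda$ and $\eps>0$ be the limits of $\lambda_t$ and $\eps_t$ at long maturities. Our main result, Theorem \ref{th:sharp}, states that up to constant factors
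\begin{equation}\label{main}
\Y_T\asymp\begin{cases}1,&\lambda<\eps,\\ \sqrt T,&\lambda=\eps,\\ T^{6\lambda\eps/(\lambda+\eps)^2}\,e^{(\lambda-\eps)^2T},&\lambda>\eps.\end{cases}
\end{equation}
Third, for bounded random coefficients satisfying an ergodicity assumption, Theorem \ref{th:ergodic} gives the exponential growth rate of $V_T(x)$ for all $x\geqslant0$. Fourth, in the setting of \eqref{main} the MV value stays bounded above, uniformly in $x$ (Theorem \ref{th:MV}).

Thus, for fixed $\lambda>0$, an arbitrarily small $\eps>0$ stops the MV value from growing, while the MMV value keeps almost all of its growth rate $\lambda^2$. The reason is that an MV investor must stay near a target and keeps being pushed off it by interest rate shocks. An MMV investor may overshoot. She can hold a power utility fund that drifts away above the target, and finance it by shorting the fund of least second moment. Our lower bounds in \eqref{main} come from strategies of this kind. We do not obtain the exactly optimal control in closed form.

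Several ideas come from earlier work. The link between MMV preferences and truncated quadratic utility is from \cite{CMMR,C20}, and its dual form is the Hansen--Jagannathan bound with positivity \cite{HJ}. Hata, Nagai and Sheu \cite{HNS} and Nagai \cite{Nagai} related long-run shortfall probabilities of positive wealth to power utility by a change of measure. Ergodic equations for power utility appear in \cite{GR,LZ}. Here wealth changes sign, so a power problem and a quadratic problem interact through a moving boundary. The power of $T$ in \eqref{main} is an analogue of Bramson's correction \cite{Br}. We borrow from \cite{HNRR} the use of a Dirichlet heat kernel in a logarithmically shifted frame. Monotonicity constraints and the exponent $1/3$ are familiar from inhomogeneous branching models \cite{BK,FZ}.

Section \ref{s2} formulates the problem. Sections \ref{s3} and \ref{s4} treat Gaussian and ergodic coefficients. Section \ref{s5} makes the comparison with the MV problem, and Section \ref{s6} contains the applications.

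\section{Formulation of the problem}\label{s2}

Let $W$ be an $n$-dimensional Brownian motion with augmented filtration $(\F_t)$, and write $\E_t=\E[\,\cdot\mid\F_t]$. A prime denotes transposition and a dot the derivative of a function of one real variable. The letters $c,K$ denote positive constants that do not depend on $T$ and may change from line to line. We write $a\asymp b$ if $cb\leqslant a\leqslant Kb$. The state equation is
\begin{equation}\label{SDE}
dX_t=(A_tX_t+u_t'B_t)dt+(X_tC_t'+u_t'D_t)dW_t,\qquad X_0=x\in\R,
\end{equation}
where $u$ takes values in $\R^m$ and $m\leqslant n$. We assume the following throughout.

\smallskip\noindent\textbf{Assumption (A).} The coefficients are progressively measurable. The processes $B,C,D$, with values in $\R^m,\R^n,\R^{m\times n}$, are bounded, and $DD'\geqslant cI_m$. Moreover $\E\exp(q\int_0^T|A_t|dt)<\infty$ for all $q,T>0$.\smallskip

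Let $\Pi$ be the set of progressively measurable $u$ for which $\int_0^T|u_t|^2dt$ has moments of all orders. The corresponding solutions of \eqref{SDE} are called \emph{state processes}. Let $\Phi>0$ be the one with $x=1$ and $u=0$. By variation of constants, $\sup_{t\leqslant T}|X_t|$ has all moments. The BMO condition on $A$ in \cite{CHL} implies our condition on $A$ by the John--Nirenberg inequality. Under it, $u\mapsto X_T$ is continuous in $L^2$, so by density the values below are the same as for square-integrable controls.

Let $\mathcal A$ be the set of $\eta$ for which $\Lambda^\eta=\mathcal E(\int\eta'dW)$ is a square-integrable martingale, and put $d\PP^\eta=\Lambda^\eta_Td\PP$. For $\theta>0$, the MMV and MV values are
\[
V_T(x)=\sup_{u\in\Pi}\inf_{\eta\in\mathcal A}\E^{\PP^\eta}\Big[X_T+\frac1{2\theta}(\Lambda_T^\eta-1)\Big],\qquad U_T(x)=\sup_{u\in\Pi}\Big(\E X_T-\frac\theta2\mathrm{Var}\,X_T\Big).
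\]
We put $\Y_T=1+2\theta V_T(0)$ and
\begin{align*}
\delta_T&=\inf\big\{\E[((1-X_T)^+)^2]:X\text{ is a state process with }X_0=0\big\},\\
\Z_T&=\big\{Z\in L^2(\F_T):Z\geqslant0,\ \E[ZX_T]=X_0\text{ for every state process }X\big\}.
\end{align*}
The next lemma is standard; compare \cite{CMMR,C20,HJ}.

\begin{lemma}\label{duality}
For every $x\in\R$,
\begin{equation}\label{dual}
1+2\theta V_T(x)=\min_{Z\in\Z_T}\Big\{\frac{2\theta x}{\E Z}+\frac{\E Z^2}{(\E Z)^2}\Big\}.
\end{equation}
Moreover $\Y_T=1/\delta_T$, and $V_T(x)\geqslant V_T(0)$ for $x\geqslant0$.
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the set of probability densities in $L^2(\F_T)$. Those bounded away from zero are dense in $\mathcal D$ and have the form $\Lambda^\eta_T$. So the infimum over $\eta$ equals the infimum over $\mathcal D$ of $\E[\Lambda X_T]+(\E\Lambda^2-1)/(2\theta)$. This expression is continuous and affine in $X_T$, and continuous, convex and coercive in $\Lambda$. The minimax theorem \cite[Proposition VI.2.3]{ET} turns $\sup\inf$ into $\min\sup$. The supremum over $u$ is finite exactly when $Z=\Lambda/\E[\Lambda\Phi_T]$ lies in $\Z_T$. This gives \eqref{dual} and the last assertion.

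For $\zeta\in\R$ and $\Lambda\geqslant0$ we have $\Lambda(X_T-\zeta)+\Lambda^2/(2\theta)\geqslant-\frac\theta2((\zeta-X_T)^+)^2$. Equality holds for $\Lambda=\theta(\zeta-X_T)^+$, which is in $\mathcal D$ for a suitable $\zeta$. Hence
\begin{equation}\label{primal}
V_T(x)+\frac1{2\theta}=\sup_{\zeta\in\R}\sup_{u\in\Pi}\Big\{\zeta-\frac\theta2\E[((\zeta-X_T)^+)^2]\Big\}.
\end{equation}
For $x=0$, scaling reduces the right side to $\sup_{\zeta>0}(\zeta-\theta\zeta^2\delta_T/2)=1/(2\theta\delta_T)$.
\end{proof}

Put $\phi=D'(DD')^{-1}B$. For $z\in\R^n$, let $z^\parallel$ and $z^\perp$ be its projections on the range of $D_t'$ and on the kernel of $D_t$. A \emph{deflator} is a solution of
\begin{equation}\label{defl}
dH_t=-H_t\big[(A_t-C_t'\psi_t)dt+\psi_t'dW_t\big],\qquad H_0>0,
\end{equation}
where $\psi$ is bounded and $\psi^\parallel=\phi$. By It\^o's formula, $HX$ is a martingale for every state process $X$. Consequently, for deflators $H,H^*$ and a stopping time $\sigma\leqslant T$,
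\begin{equation}\label{paste}
\frac{H_\sigma}{H_0}\,\frac{H^*_T}{H^*_\sigma}\in\Z_T .
\end{equation}

\section{Optimal value with a Gaussian coefficient}\label{s3}

\noindent\textbf{Assumption (B).} We have $m<n$, the coefficients $B,C,D$ are deterministic, and
\[
A_t=\bar A(t)+\int_0^tk(t,s)'dW_s
\]
with deterministic, measurable and locally bounded $\bar A$ and $k$.

For a given horizon $T$, define
\[
\Sigma_t=\int_t^Tk(s,t)ds,\qquad\lambda_t=|\phi_t+\Sigma_t^\parallel|,\qquad\eps_t=|(C_t+\Sigma_t)^\perp|,\qquad v_T=\int_0^T(\lambda_t^2+\eps_t^2)dt .
\]
Choose deterministic unit vectors $e^1_t$ in the range of $D_t'$ and $e^2_t$ in the kernel of $D_t$ such that $\phi_t+\Sigma_t^\parallel=\lambda_te^1_t$ and $(C_t+\Sigma_t)^\perp=\eps_te_t^2$. Then $W^i=\int(e^i)'dW$, $i=1,2$, are independent Brownian motions.

\subsection{Reduction and a family of funds}

\begin{lemma}\label{reduce}
Under assumption (B) there is a number $c_T>0$ such that the terminal values of \eqref{SDE} are exactly the terminal values of
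\begin{equation}\label{red}
dX_t=\pi_t'(\lambda_te^1_tdt+dW_t)+X_t(\tfrac12\eps_t^2dt+\eps_tdW^2_t),\qquad X_0=c_Tx,\quad\pi\in D'\Pi .
\end{equation}
\end{lemma}
\begin{proof}
Put $b_t=\frac12|\Sigma_t|^2+\Sigma_t'C_t-\lambda_t(C_t+\Sigma_t)'e^1_t-\frac12\eps_t^2$ and
\[
I_t=\exp\Big(\int_0^t\Sigma_s'dW_s+\int_0^T\bar A(s)ds-\int_0^tA_sds+\int_t^Tb_sds\Big).
\]
The stochastic Fubini theorem gives $I_T=1$. By It\^o's formula, $X$ solves \eqref{SDE} if and only if $IX$ solves \eqref{red} with $c_T=I_0$ and $\pi=ID'u+IX(C+\Sigma)^\parallel$. Since $\sup_tI_t^{\pm1}$ have all moments, admissibility is preserved in both directions.
\end{proof}

Equation \eqref{red} is again of the form \eqref{SDE}, and it has the same $\delta_T$ and $\Y_T$. We work with it for the rest of this section. Put
\[
\chi_t(p)=\frac{\eps_t^2p^2}2-\frac{\lambda_t^2p}{2(1+p)},\qquad\varsigma_t(p)=\frac{\lambda_t^2}{(1+p)^2}+\eps_t^2,\qquad Y_t=\exp\Big(-\int_t^T\chi_s(-2)ds\Big).
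\]
Let $p$ be a bounded nonnegative progressively measurable process, or let $p\equiv-2$. The \emph{fund with exponent $p$} is the state process $M$ with $M_0>0$ and $\pi_t=\lambda_te_t^1M_t/(1+p_t)$. We associate with it
\[
\Lambda=\mathcal E\Big(-\int p_t\Big(\frac{\lambda_t}{1+p_t}dW_t^1+\eps_tdW_t^2\Big)\Big),\qquad d\Q=\Lambda_Td\PP,\qquad H=\Lambda/M .
\]
Then $H$ is the deflator with $\psi_t=\lambda_te_t^1+(1+p_t)\eps_te_t^2$. Direct computation gives
\begin{equation}\label{fund}
d\log\Lambda_t=-p_t\,d\log M_t-\chi_t(p_t)dt,\qquad d\log M_t=-\dot\chi_t(p_t)dt+d\mathcal M_t,
\end{equation}
where $\mathcal M$ is a $\Q$-martingale with $d\langle\mathcal M\rangle_t=\varsigma_t(p_t)dt$.

We write $N$ and $H^*$ for the fund and deflator with $p\equiv-2$. By \eqref{fund}, $N^2/Y$ and $(H^*)^2Y$ are constant multiples of the associated $\Lambda$. So for stopping times $\sigma\leqslant T$,
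\begin{equation}\label{second}
\E_\sigma[(N_T/N_\sigma)^2]=1/Y_\sigma,\qquad\E_\sigma[(H_T^*/H_\sigma^*)^2]=Y_\sigma .
\end{equation}

\begin{lemma}\label{switch}
Let $M$ be a fund and put $R=\Lambda Y/M^2$. If $r_1,r_2,q>0$ and $\Q(\sup_{t\leqslant T}R_t\leqslant r_1,\ M_T\leqslant r_2)\geqslant q$, then $\Y_T\leqslant r_1r_2^2/q^2$.
\end{lemma}
\begin{proof}
Let $\sigma=\inf\{t:R_t>r_1\}\wedge T$ and $Z=H_\sigma H_T^*/H^*_\sigma$. By \eqref{second}, $\E Z^2=\E[H_\sigma^2Y_\sigma]=\E[\Lambda_\sigma R_\sigma]\leqslant r_1$. On the given event $Z=\Lambda_T/M_T$, so $\E Z\geqslant q/r_2$. Now use \eqref{paste} and \eqref{dual}.
\end{proof}

\subsection{A variational formula at finite horizon}

Define
\[
f_t(p)=\frac{\lambda_t^2p}{1+p}-\eps_t^2p,\qquad\kappa_T=\sup\Big\{\int_0^Tf_t(p_t)dt:\ p:[0,T]\to[0,\infty)\text{ nondecreasing}\Big\}.
\]

\begin{Theorem}\label{th:finite}
Under assumption (B), for every $T>0$,
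\[
\kappa_T\leqslant\log\Y_T\leqslant\kappa_T+6v_T^{1/3}+\log4 .
\]
\end{Theorem}
\begin{proof}
\textbf{Step 1: the lower bound.} Fix $Z\in\Z_T$ and put $Z_t=\E_t[Z\Phi_T]/\Phi_t$. Then $Z_t\in L^2$, $Z_0=1$ and $Z_T=Z$. For a state process $X$ and $E\in\F_t$, the variable $1_E(X_T-X_t\Phi_T/\Phi_t)$ is a terminal state with initial value zero. Hence $Z_tX_t=\E_t[ZX_T]$ is a martingale.

Put $\mu_\beta(t)=\log\E Z_t^\beta$. Let $M$ be the fund with constant exponent $p>0$, let $\beta=p/(1+p)$, and let $s<t$. H\"older's inequality gives
\[
\E_sZ_t^\beta\leqslant Z_s^\beta\big(\E_s[(M_t/M_s)^{-p}]\big)^{1-\beta},\qquad Z_s^2\leqslant\E_s[Z_t^2]\,\E_s[(N_t/N_s)^2].
\]
By \eqref{fund}, it follows that
\[
\mu_\beta(t)-\mu_\beta(s)\leqslant(1-\beta)\int_s^t\chi_r(p)dr,\qquad\mu_2(t)-\mu_2(s)\geqslant-\int_s^t\chi_r(-2)dr .
\]
Consider
\[
\Theta(t,\beta)=\frac{\beta\mu_2(t)-2\mu_\beta(t)}{2-\beta}=-\mu_2(t)+2\,\frac{\mu_2(t)-\mu_\beta(t)}{2-\beta}.
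\]
Since $p\chi_r(-2)+2\chi_r(p)=-(p+2)f_r(p)$, we have $\Theta(t,\beta)-\Theta(s,\beta)\geqslant\int_s^tf_r(p)dr$. Since $\beta\mapsto\mu_\beta(t)$ is convex, $\Theta(t,\cdot)$ is nondecreasing on $(0,1]$. Also $\Theta(0,\cdot)=0$. For every positive nondecreasing step function $p$, we therefore obtain
\[
\int_0^Tf_t(p_t)dt\leqslant\Theta(T,1)=\log\frac{\E Z^2}{(\E Z)^2}.
\]
Uniform approximation of $p$ and \eqref{dual} give $\kappa_T\leqslant\log\Y_T$.

\textbf{Step 2: the upper bound.} Fix $\eta>0$ and maximize $\int_0^T(f_t(p_t)-\eta p_t)dt$ over nondecreasing $p\geqslant0$. Truncating $p$ at $\bar p=\sup_t\lambda_t/\sqrt\eta$ does not lower this functional. By Helly's theorem there is thus a maximizer $p\leqslant\bar p$. For $t\in[0,T]$ put
\[
\Delta^t_s=-\tfrac12p_s(p_s+2)1_{\{s\leqslant t\}}+(p_s+2)1_{\{s>t\}} .
\]
For small $h>0$, the function $p+h\Delta^t$ is nonnegative and nondecreasing. Optimality gives
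\begin{equation}\label{foc}
\int_0^T\dot f_s(p_s)\Delta_s^tds\leqslant\eta_1:=\eta T(\bar p+2),
\end{equation}
and $\eta_1\to0$ as $\eta\to0$.

Take the fund with this deterministic exponent $p$. We have the identities
\[
p\dot\chi_s(p)-\chi_s(p)=\tfrac12p^2\varsigma_s(p)=f_s(p)-\tfrac12p(p+2)\dot f_s(p),\qquad-\chi_s(-2)-2\dot\chi_s(p)=f_s(p)+(p+2)\dot f_s(p).
\]
Together with \eqref{fund} and \eqref{foc}, they show that for every $t$,
\begin{align*}
\E^\Q[\log R_t+2\log M_T]&=\E^\Q[\log\Lambda_t+\log Y_t+2\log(M_T/M_t)]\\
&=\int_0^T\big(f_s(p_s)+\dot f_s(p_s)\Delta^t_s\big)ds\leqslant\kappa_T+\eta_1 .
\end{align*}
For $t=T$ this says $\frac12\int_0^Tp_s^2\varsigma_s(p_s)ds\leqslant\kappa_T+\eta_1\leqslant v_T+\eta_1$. Under $\Q$, the process $\log R_t-\E^\Q\log R_t=-\int_0^t(p_s+2)d\mathcal M_s$ is therefore a Gaussian martingale with total variance at most
\[
\int_0^T(2p_s^2+8)\varsigma_s(p_s)ds\leqslant12v_T+4\eta_1 .
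\]
A Brownian motion stays in $[-h,h]$ up to time $v$ with probability at least $\exp(-5v/(4h^2))$, as one sees by stopping the cosine martingale. By symmetry, the further requirement $\mathcal M_T\leqslant0$ costs at most a factor $2$. We apply Lemma \ref{switch} with $\log r_2=\E^\Q\log M_T$ and $\log(r_1r_2^2)=\kappa_T+\eta_1+h$, and let $\eta\to0$. This gives
\[
\log\Y_T\leqslant\kappa_T+h+30v_T/h^2+\log4 .
\]
Take $h=4v_T^{1/3}$, or let $h\to0$ if $v_T=0$.
\end{proof}

\begin{remark}
Constant $p$ and pointwise maximization give
\begin{equation}\label{kbounds}
\big((\|\lambda_\cdot\|_{L^2(0,T)}-\|\eps_\cdot\|_{L^2(0,T)})^+\big)^2\leqslant\kappa_T\leqslant\int_0^T((\lambda_t-\eps_t)^+)^2dt .
\end{equation}
If $\eps_t\equiv0$, then $e^{\kappa_T}=\exp\int_0^T\lambda_t^2dt$, which is the complete-market formula for $Y_0$ in \cite{CHL,TZ14}.
\end{remark}

\subsection{Exact order in the time-homogeneous case}

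\noindent\textbf{Assumption (C).} Assumption (B) holds with constant $B,C,D$ and $k(t,s)=k(t-s)$, where $\int_0^\infty(1+\tau)|k(\tau)|d\tau<\infty$. With $\Sigma_\infty=\int_0^\infty k(\tau)d\tau$, put $\lambda=|\phi+\Sigma_\infty^\parallel|$ and $\eps=|(C+\Sigma_\infty)^\perp|$. We assume $\eps>0$.

\begin{Theorem}\label{th:sharp}
Under assumption (C), for $T\geqslant1$,
\[
\Y_T\asymp1\ \text{ if }\lambda<\eps,\qquad\Y_T\asymp\sqrt T\ \text{ if }\lambda=\eps,\qquad\Y_T\asymp T^{6\lambda\eps/(\lambda+\eps)^2}e^{(\lambda-\eps)^2T}\ \text{ if }\lambda>\eps .
\]
\end{Theorem}

Under (C), $\lambda_t$ and $\eps_t$ depend only on $\tau=T-t$. The function
\[
\omega(\tau)=|\lambda_t-\lambda|+|\eps_t-\eps|\leqslant2\int_\tau^\infty|k(s)|ds
\]
is bounded and integrable on $(0,\infty)$. By Theorem \ref{th:finite}, it suffices to treat large $T$.

We begin with a computation for $\lambda>\eps$. Let $\chi$ and $\varsigma$ be defined like $\chi_t$ and $\varsigma_t$, with $(\lambda,\eps)$ in place of $(\lambda_t,\eps_t)$. Put
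\[
p=\frac\lambda\eps-1,\quad\kappa=(\lambda-\eps)^2,\quad\gamma=\frac{6\lambda\eps}{(\lambda+\eps)^2},\quad g=-\dot\chi(p),\quad\vartheta(z)=\frac{2+z}{2+2z},\quad\vartheta=\vartheta(p).
\]
One checks that
\begin{equation}\label{ident}
\chi(z)+gz+\kappa=\eps^2\vartheta(z)(z-p)^2,\quad2g-\chi(-2)=\kappa,\quad\varsigma(p)=2\eps^2,\quad\gamma(p+2)\vartheta=3 .
\end{equation}
For a parameter $s_0\geqslant1$, let $s=s_0+\eps^2\tau$ and $\mathsf d(\tau)=e^{-\kappa\tau}s^{-\gamma}$. We must show that $\delta_T\asymp\mathsf d(T)$. Given a fund $M$ and a smooth function $\ell(s,y)$, define
\[
y_t=\log M_t+g\tau+\frac\gamma2\log s,\qquad\Psi_t=\mathsf d(\tau)\exp\big(-py_t+\ell(s,y_t)/\vartheta\big).
\]
By \eqref{ident} and the integrability of $\omega$,
\begin{equation}\label{frame}
M_t^2/Y_t\asymp e^{2y_t}\mathsf d(\tau).
\end{equation}
We shall use the fund with the feedback exponent
\begin{equation}\label{feedback}
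z_t=p-q/\vartheta,\qquad q=\ell_y(s,y_t),
\end{equation}
up to an exit time, and with exponent $p$ afterwards. Before the exit time, $y$ will solve an SDE with bounded, locally Lipschitz coefficients, so this fund is well defined.

\begin{lemma}\label{ito}
While \eqref{feedback} holds, $z$ is in a fixed bounded subset of $[0,\infty)$ and $|\ell_{yy}|\leqslant2$, we have
\[
d\log(\Psi_t/\Lambda_t)=\Big[\frac{\eps^2}\vartheta(\mathcal R_1+\mathcal R_2)+O(\omega(\tau))\Big]dt,
\]
where
\[
\mathcal R_1=q^2+\ell_{yy}-\ell_s+\frac3{2s},\qquad\mathcal R_2=\frac{q^3}{2\vartheta^2(1+p)(1+z)}+O\Big(|q|\Big(|\ell_{yy}|+\frac1s\Big)\Big).
\]
The implied constants do not depend on $T$, $s_0$ or $M_0$.
\end{lemma}
\begin{proof}
By It\^o's formula and \eqref{fund}, the terms $-z\,d\log M$ in $d\log\Psi$ and $d\log\Lambda$ cancel. What remains is the drift
\[
\chi_t(z)+gz+\kappa+\frac{\gamma\eps^2(2+z)}{2s}-\frac{\eps^2\ell_s}\vartheta+\frac{\varsigma_t(z)\ell_{yy}}{2\vartheta}.
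\]
Replacing $\chi_t,\varsigma_t$ by $\chi,\varsigma$ costs $O(\omega)$. Then \eqref{ident} gives the stated form with
\[
\mathcal R_2=\Big(\frac{\vartheta(z)}\vartheta-1\Big)q^2+\Big(\frac{\varsigma(z)}{\varsigma(p)}-1\Big)\ell_{yy}-\frac{\gamma q}{2s}.
\]
Finally, $\vartheta(z)-\vartheta=(p-z)/(2(1+p)(1+z))$, and $\varsigma$ is Lipschitz on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp} for $\lambda>\eps$]
\textbf{Step 1: a fund that rarely falls to the boundary.} Take $s_0=1$. Choose a smooth function $J$ on $[0,\infty)$ with $J(r)=r^2/4$ on $[0,1]$, $0\leqslant\ddot J\leqslant\frac12$, and $\ddot J=0$ on $[2,\infty)$. Then $J\leqslant r^2/4$ and $0\leqslant\dot J\leqslant\min(1,r/2)$. Differentiation shows that $r\dot J-J\geqslant\dot J^2$. Let
\[
\ell(s,y)=\log y+y^{-1/2}-sJ(y/s).
\]
For $y\geqslant\max(4,1/(p\vartheta))$ we have $-1\leqslant q\leqslant1/y$, so that $0\leqslant z\leqslant p+1/\vartheta$. We also have $|\ell_{yy}|\leqslant y^{-2}+s^{-1}$. We claim that for a sufficiently large constant $y_*$,
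\begin{equation}\label{super}
\mathcal R_1+\mathcal R_2\leqslant Ks^{-5/4}\qquad\text{for }y\geqslant y_* .
\end{equation}

If $y\geqslant s$, then $q=-\dot J(y/s)+O(1/s)$, $q\leqslant-\frac14$ and $\ell_s\geqslant\dot J(y/s)^2$. Hence $\mathcal R_1+\mathcal R_2\leqslant-c+K/s$, which implies \eqref{super}.

If $y\leqslant s$, then
\[
\mathcal R_1=-\tfrac14y^{-5/2}+\tfrac14y^{-3}+\tfrac12y^{-1/2}s^{-1}.
\]
Moreover $\mathcal R_2\leqslant K(y^{-3}+s^{-3/2})$. For $q\geqslant0$ this holds because $q\leqslant1/y$ and $y^2\leqslant2s$. For $q<0$ it follows from Young's inequality, since the cubic term is negative. Young's inequality also gives $\frac12y^{-1/2}s^{-1}\leqslant\frac18y^{-5/2}+Ks^{-5/4}$. For large $y_*$, the remaining term $-\frac18y^{-5/2}$ absorbs $Ky^{-3}$. This proves \eqref{super}.

Choose $M_0$ so that $y_0=a>y_*$. Use \eqref{feedback} until $\sigma=\inf\{t\leqslant T:y_t=y_*\}$, with $\inf\emptyset=\infty$. The functions $s^{-5/4}$ and $\omega$ are integrable in $\tau$, so Lemma \ref{ito} yields $\Psi_{\sigma\wedge T}\leqslant K\Psi_0\Lambda_{\sigma\wedge T}$. On $\{\sigma\leqslant T\}$ we have $\Psi_\sigma\geqslant c\,\mathsf d(T-\sigma)$, because $\ell(s,y_*)\geqslant-y_*^2/4$. Taking expectations,
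\begin{equation}\label{hit}
\E[\mathsf d(T-\sigma);\sigma\leqslant T]\leqslant Ka^{1/\vartheta}e^{-pa}\,\mathsf d(T),
\end{equation}
with $K$ independent of $a$. On $\{\sigma>T\}$ we have $M_T=e^{y_T}\geqslant1$.

\textbf{Step 2: the lower bound on $\Y_T$.} For integers $0\leqslant j<T$, put $E_j=\{T-j-1<\sigma\leqslant T-j\}\in\F_{T-j}$. The system \eqref{red} on $[T-j,T]$ is a time shift of the system with horizon $j$. So there is a state process $X^j$ that vanishes on $[0,T-j]$, is independent of $\F_{T-j}$, and satisfies $\E[((1-X^j_T)^+)^2]\leqslant2\delta_j$. Here $\delta_0=1$.

Take $N_0=M_0$ and $X=M-N+\sum_j1_{E_j}X^j$. This is a state process with $X_0=0$, and
\[
(1-X_T)^+\leqslant N_T+\sum_j1_{E_j}(1-X_T^j)^+ .
\]
By \eqref{second} and \eqref{frame}, $\E N_T^2\leqslant Ke^{2a}\mathsf d(T)$. On $E_j$ we have $\mathsf d(j)\leqslant K\mathsf d(T-\sigma)$. Thus \eqref{hit} gives, for all $T>0$,
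\[
\frac{\delta_T}{\mathsf d(T)}\leqslant Ke^{2a}+Ka^{1/\vartheta}e^{-pa}\max_{0\leqslant j<T}\frac{\delta_j}{\mathsf d(j)} .
\]
Fix $a$ so large that the coefficient of the maximum is at most $\frac12$. Induction on $\lceil T\rceil$ shows that $\delta_T\leqslant K\mathsf d(T)$. Hence $\Y_T\geqslant cT^\gamma e^{\kappa T}$.

\textbf{Step 3: the upper bound on $\Y_T$.} For a new large parameter $a$, take
\[
s_0=a^2,\qquad y_0=a,\qquad\ell(s,y)=\log y-\frac{y^2}{4s}.
\]
Put $r=y/s$ and $\rho=1/y+r$. Then $q=1/y-r/2$ and $\mathcal R_1=0$. Also $|q|\leqslant\rho$ and $|\ell_{yy}|+1/s\leqslant\rho^2$. Let $\rho_*\leqslant\min(1,p\vartheta)$ be a small constant, and let $a>2/\rho_*$. Use \eqref{feedback} until the first time $\sigma$ at which $\rho=\rho_*$. Before $\sigma$, Lemma \ref{ito} gives
\begin{equation}\label{resid}
d\log(\Psi_t/\Lambda_t)=O(\rho^3+\omega)dt .
\end{equation}
By \eqref{fund} and \eqref{ident}, under $\Q$ and before $\sigma$ the process $y$ has drift $2\eps^2q+O(\rho^2+\omega)$ and variance rate $2\eps^2+O(\rho+\omega)$.

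Consider $F(s,y)=y^{-1/2}+y^{5/2}s^{-3/2}$. It satisfies
\[
-F_s+2qF_y+F_{yy}=-\tfrac14y^{-5/2}-r^{5/2}+\big(\tfrac12y^{-1/2}+\tfrac{35}4r^{1/2}\big)s^{-1}\leqslant-c\rho^{5/2}+Ks^{-5/4}.
\]
Furthermore $|F_y|\leqslant K\rho^{3/2}$ and $|F_{yy}|\leqslant K\rho^{5/2}$, and $|F_y|+|F_{yy}|\leqslant KF$ for $y\geqslant1$. The error terms in the drift and variance of $y$ thus contribute at most $K\rho^{7/2}+K\omega F$ to the $\Q$-drift of $F(s,y_t)$. We fix $\rho_*$ so small that this drift is at most $-c\rho^{5/2}+Ks^{-5/4}+K\omega F$.

Initially $F\leqslant2a^{-1/2}$, and $\int_0^Ts^{-5/4}d\tau\leqslant Ka^{-1/2}$. Using the integrating factor $\exp(-K\int\omega)$, we get
\[
\E^\Q\Big[F(s,y_t)\big|_{t=\sigma\wedge T}+\int_0^{\sigma\wedge T}\rho^{5/2}dt\Big]\leqslant Ka^{-1/2},
\]
with $K$ independent of $a$. When $\rho=\rho_*$ we have $F\geqslant(\rho_*/2)^{5/2}$. By Markov's inequality we can fix $a$, independently of $T$, so that
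\[
\Q\Big(\sigma>T,\ F(s_0,y_T)\leqslant1,\ \int_0^T\rho^3dt\leqslant1\Big)\geqslant\frac12 .
\]
On this event $\log M_T\leqslant y_T\leqslant a^{6/5}$. By \eqref{resid}, we also have $\Lambda_t\leqslant K\Psi_t/\Psi_0$ for all $t$. Since $\Psi_0\geqslant c\,\mathsf d(T)$, \eqref{frame} gives
\[
R_t=\frac{\Lambda_tY_t}{M_t^2}\leqslant\frac K{\Psi_0}\,y_t^{1/\vartheta}e^{-(p+2)y_t}\leqslant\frac K{\mathsf d(T)} .
\]
Lemma \ref{switch} now yields $\Y_T\leqslant KT^\gamma e^{\kappa T}$.
\end{proof}

The remaining cases use a known ballot estimate. If $S$ is a standard Gaussian random walk and $b\geqslant0$, then for all $j\geqslant1$,
\begin{equation}\label{ballot}
\frac c{\sqrt j}\leqslant\PP\big(S_i\geqslant2\log(1+i),\ i\leqslant j\big)\leqslant\PP\big(S_i\geqslant-b-2\log(1+i),\ i\leqslant j\big)\leqslant\frac{K_b}{\sqrt j}.
\end{equation}
This is a case of Pemantle and Peres \cite[Theorem 3.2]{PP}, with the Harris inequality used for finitely many initial steps.

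\begin{proof}[Proof of Theorem \ref{th:sharp} for $\lambda\leqslant\eps$]
Let $M$ be the fund with exponent $0$, so that $H=1/M$ is a deflator. We have
\[
d\log(M_t/\sqrt{Y_t})=\lambda_tdW^1_t+\eps_tdW_t^2+(\lambda_t^2-\eps_t^2)dt .
\]
Let $L=\lfloor v_T\rfloor\asymp T$. Choose $0=t_0<\dots<t_L=T$ so that $\lambda_t^2+\eps_t^2$ has integral $v_T/L\in[1,2]$ over each interval. Put
\[
\xi_j=\log(M_{t_j}/\sqrt{Y_{t_j}}),\qquad w_j=(1+L-j)^{-2},\qquad S^j_i=\xi_{j-i}-\xi_j\quad(0\leqslant i\leqslant j).
\]
Each $S^j$ is $\sqrt{v_T/L}$ times a standard Gaussian random walk, plus the deterministic term $\int_{t_{j-i}}^{t_j}(\eps_t^2-\lambda_t^2)dt$. This term is bounded if $\lambda=\eps$, and is at least $ci-K$ if $\lambda<\eps$.

\textbf{Step 1: the upper bound.} Put $a_j=\min_{i\leqslant j}w_ie^{\xi_i}$ and
\[
Z=a_LH_T+\sum_{j=1}^L(a_{j-1}-a_j)H_{t_j}\frac{H^*_T}{H^*_{t_j}}\geqslant0 .
\]
Since $HX$ and $H^*X$ are martingales, $\E[ZX_T]$ telescopes to $a_0H_0X_0$. So a positive multiple of $Z$ lies in $\Z_T$.

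The first term of $Z$ equals $\exp\min_{i\leqslant L}(S_i^L-2\log(1+i))\leqslant1$. Let $\mu$ be its mean. Its $L^2$ norm is at most $\sqrt\mu$. Next, $a_j<a_{j-1}$ forces $S^j_i\geqslant0$ for all $i\leqslant j$, because $w$ is increasing. By \eqref{second}, the $j$th term of the sum therefore has $L^2$ norm
\[
\|(a_{j-1}-a_j)e^{-\xi_j}\|_2\leqslant w_j\sqrt{q_j},\qquad q_j:=\E\big[e^{2S^j_1};\ S^j_i\geqslant0,\ i\leqslant j\big].
\]
Hence \eqref{dual} gives
\[
\sqrt{\Y_T}\leqslant\mu^{-1/2}+\mu^{-1}\sum_{j=1}^Lw_j\sqrt{q_j}.
\]
If $\lambda<\eps$, then $q_j\leqslant K$, and $\mu\geqslant c$ by the law of large numbers. So $1\leqslant\Y_T\leqslant K$.

If $\lambda=\eps$, then \eqref{ballot} gives $\mu\geqslant cL^{-1/2}$. The weight $e^{2S_1^j}$ contributes a bounded factor and shifts the first Gaussian step by at most $4$. So \eqref{ballot} also gives $q_j\leqslant Kj^{-1/2}$. Since $\sum_jw_j(1+j)^{-1/4}\leqslant KL^{-1/4}$, we obtain $\Y_T\leqslant K\sqrt L$.

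\textbf{Step 2: the lower bound for $\lambda=\eps$.} Put $b_{-1}=0$ and $b_j=\max_{i\leqslant j}w_ie^{-\xi_i}$. At time $t_j$, buy $b_j-b_{j-1}$ units of $M$ and pay for them by shorting $N$. This has initial cost zero and terminal value
\[
X_T=b_LM_T-\sum_{j=0}^L(b_j-b_{j-1})M_{t_j}\frac{N_T}{N_{t_j}},\qquad\text{where }b_LM_T\geqslant1 .
\]
If $b_j>b_{j-1}$, then $S_i^j\geqslant\log(w_{j-i}/w_j)\geqslant-2\log(1+i)$ for all $i\leqslant j$. By \eqref{second} and \eqref{ballot},
\[
\sqrt{\delta_T}\leqslant\sum_{j=0}^L\|(b_j-b_{j-1})e^{\xi_j}\|_2\leqslant\sum_{j=0}^Lw_j\,\PP(b_j>b_{j-1})^{1/2}\leqslant KL^{-1/4}.
\]
Thus $\Y_T\geqslant c\sqrt L$.
\end{proof}

\section{Optimal value with ergodic coefficients}\label{s4}

We return to \eqref{SDE}, where all coefficients may be random and need not be Markovian.

\subsection{A family of ergodic BSDEs}

For $\beta\in(0,1)\cup\{2\}$, consider the equation
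\begin{equation}\label{EBSDE}
dy_t=\big(G(\beta)-\Gamma_\beta(t,z_t)\big)dt+z_t'dW_t,\qquad t\geqslant0,
\end{equation}
for processes $(y,z)$ and a constant $G(\beta)$, where
\[
\Gamma_\beta(t,z)=\frac{|z|^2}2-\beta A_t+\beta\phi_t'(C_t-z)-\frac{\beta(1-\beta)}2|\phi_t|^2+\frac{\beta\,|(C_t-z)^\perp|^2}{2(1-\beta)} .
\]

\noindent\textbf{Assumption (D).} The process $A$ is bounded. For each $\beta\in(0,1)\cup\{2\}$, equation \eqref{EBSDE} has a solution with $(y,z)$ bounded on $[0,\infty)\times\Omega$. The function $G$ is differentiable on $(0,1)$.\smallskip

Let $H^{(\beta)}$ be the deflator with $H_0^{(\beta)}=1$ and $\psi=\phi+(C-z)^\perp/(1-\beta)$, and put $\Lambda^{(\beta)}=\mathcal E(\int(z-\beta\psi)'dW)$. In this section constants may depend on $\beta$.

\begin{lemma}\label{moments}
Under assumption (D), $(H_t^{(\beta)})^\beta\asymp\Lambda^{(\beta)}_te^{G(\beta)t}$ for $t\geqslant0$. Moreover
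\[
\sup_{Z\in\Z_T}\E Z^\beta\asymp e^{G(\beta)T}\quad(0<\beta<1),\qquad\inf_{Z\in\Z_T}\E Z^2\asymp e^{G(2)T},
\]
and $G$ is convex on $(0,1)$.
\end{lemma}
\begin{proof}
We drop the superscript $(\beta)$. It\^o's formula gives $\Lambda_t=H_t^\beta\exp(y_t-y_0-G(\beta)t)$. This proves the first assertion and shows that $\E H_T^\beta\asymp e^{G(\beta)T}$.

The vector $z+(1-\beta)\psi$ has orthogonal part $C^\perp$, so it equals $C+D'\alpha$ for a bounded process $\alpha$. Let $M$ be the state process with $M_0=1$ and $u=\alpha M$. The martingale $HM$ has volatility $z-\beta\psi$, so $HM=\Lambda$. It follows that
\[
M_T^{-\beta/(1-\beta)}\asymp\Lambda_Te^{G(\beta)T/(1-\beta)} .
\]
Every $Z\in\Z_T$ satisfies $\E[ZM_T]=1$. For $\beta<1$, H\"older's inequality gives $\E Z^\beta\leqslant(\E M_T^{-\beta/(1-\beta)})^{1-\beta}\leqslant Ke^{G(\beta)T}$. For $\beta=2$ it gives $\E Z^2\geqslant1/\E M_T^2\geqslant ce^{G(2)T}$. Finally, on $(0,1)$ the function $G$ is the limit of the convex functions $T^{-1}\sup_Z\log\E Z^\beta$.
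\end{proof}

\subsection{The growth rate}

\begin{Theorem}\label{th:ergodic}
Suppose assumption (D) holds, and put
\[
\kappa=\sup_{0<\beta<1}\frac{\beta G(2)-2G(\beta)}{2-\beta}.
\]
Then
\[
\lim_{T\to\infty}\frac1T\log\big(1+2\theta V_T(x)\big)=\begin{cases}\kappa,&x=0,\\ \max\{\kappa,\,-\inf_{0<\beta<1}G(\beta)\},&x>0.\end{cases}
\]
\end{Theorem}
\begin{proof}
\textbf{Step 1: the lower bound.} For $Z\in\Z_T$ and $0<\beta<1$, H\"older's inequality gives $(\E Z)^{2-\beta}\leqslant\E[Z^\beta](\E Z^2)^{1-\beta}$. Two rearrangements are
\[
\frac{\E Z^2}{(\E Z)^2}\geqslant\Big(\frac{(\E Z^2)^\beta}{(\E Z^\beta)^2}\Big)^{1/(2-\beta)},\qquad\Big(\frac1{\E Z}\Big)^\beta\Big(\frac{\E Z^2}{(\E Z)^2}\Big)^{1-\beta}\geqslant\frac1{\E Z^\beta}.
\]
By \eqref{dual} and Lemma \ref{moments}, the first shows that the lower limit is at least $\kappa$. For $x>0$, the second shows that it is also at least $-G(\beta)$.

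\textbf{Step 2: an upper bound for each $\beta$.} Fix $\beta\in(0,1)$ and $\eta>0$. Put
\[
b=\dot G(\beta),\quad a=\beta b-G(\beta),\quad H=H^{(\beta)},\quad H^*=H^{(2)},\quad d\Q=\Lambda_T^{(\beta)}d\PP .
\]
For each small $h$ of either sign, Lemma \ref{moments} gives $\E^\Q H_t^h\leqslant K_he^{(G(\beta+h)-G(\beta))t}$. Since $G$ is differentiable, Chernoff's bound yields $\Q(|\log H_t-bt|>\eta T/2)\leqslant Ke^{-cT}$ for all $t\leqslant T$. Under $\Q$, the process $\log H$ has bounded drift and volatility, so its oscillations on unit intervals have Gaussian tails. A union bound shows that
\[
\Q\Big(\sup_{t\leqslant T}|\log H_t-bt|\leqslant\eta T\Big)\longrightarrow1 .
\]
Let $\sigma=\inf\{t:\log H_t>bt+\eta T\}\wedge T$ and $Z=H_\sigma H_T^*/H_\sigma^*\in\Z_T$. By Lemma \ref{moments}, for large $T$,
\begin{align*}
\E Z^2&\leqslant K\,\E^\Q\big[H_\sigma^{2-\beta}e^{G(\beta)\sigma+G(2)(T-\sigma)}\big]\leqslant Ke^{(\max\{G(2),\,2b-a\}+2\eta)T},\\
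\E Z&\geqslant ce^{G(\beta)T}\E^\Q\big[H_T^{1-\beta};\sigma=T\big]\geqslant ce^{(b-a-\eta)T}.
\end{align*}
Put $g=G(2)-2b+a$. Let $\Xi(\beta)=g$ if $x=0$, and $\Xi(\beta)=\max(g,-b)$ if $x>0$. By \eqref{dual}, the upper limit is at most $a+\Xi(\beta)^+$.

\textbf{Step 3: the choice of $\beta$.} We have
\[
\frac{\beta G(2)-2G(\beta)}{2-\beta}=a+\frac\beta{2-\beta}\,g,\qquad-G(\beta)=a-\beta b .
\]
So the claimed limit is at least $a+w\,\Xi(\beta)$ for some $w=w(\beta)\in[\beta/(2-\beta),\beta]$. It remains to make $\Xi^+-w\Xi$ arbitrarily small.

Since $G$ is convex and differentiable, both $g=G(2)-G(\beta)-(2-\beta)\dot G(\beta)$ and $-b$ are continuous and nonincreasing in $\beta$. Hence so is $\Xi$. If $\Xi$ has a zero, take that $\beta$. If $\Xi>0$ everywhere, let $\beta\to1$; then $\Xi$ stays bounded and $w\to1$. If $\Xi<0$ everywhere, let $\beta\to0$; then $\Xi$ stays bounded and $w\to0$.
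\end{proof}

\begin{remark}
The two BSDEs in \cite{CHL} encode the first and second moments of the unique deflator. In Theorem \ref{th:ergodic}, the first moment is replaced by a moment of order $\beta$ that the market determines. When the supremum defining $\kappa$ is attained, the tangent to $G$ at the maximizer passes through the point $(2,G(2))$.
\end{remark}

\section{Comparison with the mean-variance problem}\label{s5}

For $t<T$, let $\mathsf e_{t,T}$ be the infimum of $\E[(1-X_T)^2]$ over solutions of \eqref{SDE} on $[t,T]$. Here $u\in\Pi$, and $X_t$ is any $\F_t$-measurable variable with all moments. This is the least error in hedging the bond over $[t,T]$ when the initial capital is free. The following theorem is a linear-quadratic computation of a familiar kind \cite{Lim,CCK}.

\begin{Theorem}\label{th:MV}
For all $x\in\R$ and $t<T$, we have $1+2\theta U_T(x)\leqslant1/\mathsf e_{t,T}$. Under assumption (B),
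\begin{equation}\label{MV}
\mathsf e_{0,T}=\int_0^T\eps_t^2\exp\Big(-\int_t^T(\lambda_s^2+\eps_s^2)ds\Big)dt,\qquad1+2\theta U_T(0)=\frac1{e^{-v_T}+\mathsf e_{0,T}} .
\end{equation}
Under assumption (C), $\limsup_{T\to\infty}\sup_{x\in\R}U_T(x)<\infty$. If in addition $\lambda>\eps$, then for all large $T$ and all $x\geqslant0$,
\[
V_T(x)-U_T(x)\geqslant c\,T^{6\lambda\eps/(\lambda+\eps)^2}e^{(\lambda-\eps)^2T}.
\]
\end{Theorem}
\begin{proof}
Formula \eqref{primal} holds for $U_T$ if the positive part is removed. By linearity, $\E[(\zeta-X_T)^2]\geqslant\zeta^2\mathsf e_{t,T}$. Maximizing over $\zeta$ gives the first assertion.

Under (B), use \eqref{red} and put $b_t=\exp(-\frac32\int_t^T\eps_s^2ds)$. It\^o's formula for $(X_t-b_t)^2/Y_t$ gives
\[
\E[(X_T-1)^2]=\frac{(X_0-b_0)^2}{Y_0}+\E\int_0^T\frac{|\pi_t+\lambda_te_t^1(X_t-b_t)|^2+\eps_t^2b_t^2}{Y_t}\,dt .
\]
The feedback $\pi_t=-\lambda_te^1_t(X_t-b_t)$ is admissible, and $b_t^2/Y_t=\exp(-\int_t^T(\lambda_s^2+\eps_s^2)ds)$. Taking $X_0=b_0$ and $X_0=0$ proves \eqref{MV}.

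Under (C), the integrand in \eqref{MV} depends only on $T-t$, so $\mathsf e_{0,T}$ increases to a positive limit. The last assertion follows from Lemma \ref{duality} and Theorem \ref{th:sharp}.
\end{proof}

For example, if $\lambda_t\equiv\lambda$ and $\eps_t\equiv\eps>0$, then the maximal classical Sharpe ratio $\sqrt{2\theta U_T(0)}$ tends to $\lambda/\eps$. In this case the monotone Sharpe ratio grows exponentially exactly when that limit exceeds one.

\section{Some applications}\label{s6}

Consider a market with short rate $r$, excess returns $\mu$ and volatility matrix $\sigma$. If $u$ denotes the amounts held in the stocks, wealth satisfies \eqref{SDE} with $(A,B,C,D)=(r,\mu,0,\sigma)$.

\subsection{Application to the Vasicek and Ho--Lee markets}

Let $W=(W_1,W_2)'$. Suppose there is one stock, driven by $W_1$, with constant volatility and constant Sharpe ratio $\phi_1$. Let
\[
dr_t=\alpha(\bar r-r_t)dt+\nu\big(\rho\,dW_{1,t}+\sqrt{1-\rho^2}\,dW_{2,t}\big),\qquad\nu>0,\quad|\rho|<1 .
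\]
The complete case $|\rho|=1$, $\alpha>0$ is solved in \cite{TZ14}.

\begin{corollary}
If $\alpha>0$, then \eqref{main} holds with
\[
\lambda=\Big|\phi_1+\frac{\rho\nu}\alpha\Big|,\qquad\eps=\frac{\nu\sqrt{1-\rho^2}}\alpha .
\]
If $\alpha=0$, then
\[
\lim_{T\to\infty}\frac{\log\Y_T}{T^3}=\frac{\nu^2}3\Big(\big(|\rho|-\sqrt{1-\rho^2}\big)^+\Big)^2,
\]
which is positive exactly when $\rho^2>\frac12$. In both cases $\sup_{T\geqslant1}\sup_{x\in\R}U_T(x)<\infty$.
\end{corollary}
\begin{proof}
Here $k(\tau)=\nu e^{-\alpha\tau}(\rho,\sqrt{1-\rho^2})'$. For $\alpha>0$, assumption (C) holds and Theorem \ref{th:sharp} applies. For $\alpha=0$ we have $\lambda_t=|\phi_1+\rho\nu(T-t)|$ and $\eps_t=\nu\sqrt{1-\rho^2}(T-t)$. After division by $T^3$, both bounds in \eqref{kbounds} converge to the stated limit. Since $v_T^{1/3}=O(T)$, Theorem \ref{th:finite} gives the claim. In both cases $\mathsf e_{0,T}\geqslant\mathsf e_{0,1}>0$ for $T\geqslant1$, by \eqref{MV}.
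\end{proof}

\subsection{Application to a periodic factor market}

Let $\sigma$ be constant with full row rank. Let a scalar factor follow $dF_t=b(F_t)dt+\iota'dW_t$ for a constant unit vector $\iota$. Suppose $b$, $r$ and $\mu$ are smooth $1$-periodic functions of the factor. Put $\rho=|\iota^\parallel|$ and $\vartheta_\beta=(1-\beta\rho^2)/(1-\beta)$.

\begin{corollary}
This market satisfies assumption (D), so Theorem \ref{th:ergodic} gives the growth rate of its MMV value. If $\vartheta_\beta\neq0$, then $\vartheta_\beta G(\beta)$ is the principal periodic eigenvalue of
\[
\tfrac12\partial_F^2+(b-\beta\phi'\iota)\partial_F-\vartheta_\beta\,\beta\big(r+\tfrac12(1-\beta)|\phi|^2\big).
\]
\end{corollary}
\begin{proof}
With $y_t=w(F_t)$ and $z_t=\dot w(F_t)\iota$, equation \eqref{EBSDE} becomes
\[
\tfrac12\ddot w+(b-\beta\phi'\iota)\dot w+\tfrac12\vartheta_\beta\dot w^2-\beta\big(r+\tfrac12(1-\beta)|\phi|^2\big)=G(\beta).
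\]
If $\vartheta_\beta\ne0$, the substitution $e^{\vartheta_\beta w}$ of \cite{Zar} turns this into the stated eigenvalue problem. By the Krein--Rutman theorem, the principal eigenvalue is algebraically simple and has a smooth positive periodic eigenfunction. By simplicity it depends analytically on $\beta\in(0,1)$. The case $\vartheta_\beta=0$ occurs only for $\beta=2$ and $\rho^2=\frac12$. The equation is then linear, and the Fredholm alternative provides $G(2)$ and a smooth periodic $w$. In all cases $w$ and $\dot w$ are bounded.
\end{proof}

\end{document}
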